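\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\vect}[1]{{\boldsymbol #1}}
\newcommand{\intg}[1]{[\![#1]\!]}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\dI}{\mathrm{d}_{\mathrm{I}}}
\newcommand{\vx}{\vect{x}}
\newcommand{\vy}{\vect{y}}
\newcommand{\vw}{\vect{w}}
\newcommand{\va}{\vect{a}}
\newcommand{\vX}{\vect{X}}
\newcommand{\vY}{\vect{Y}}

\begin{document}
\title{Varshamov Codes at Positive Rate: Distance Enumerators and Insertion/Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
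The Varshamov codes of length $n$ extend the Varshamov-Tenengolts codes by prescribing $t$ power sums modulo a prime $p$.
Weil's bound describes them only for $t<\sqrt p$.
This paper analyzes them at every rate, for a fixed alphabet and $n<p\le 2n$.
For the Hamming, Lee, insdel, and Levenshtein distances, we show that the distance enumerator on $[0,1]$ is at most $e^{o(n)}$ times the expected enumerator of a random code of density $p^{-t}$.
For the first two distances, this is tight for the largest residue class.
For typical residues, removing a vanishing fraction of the codewords gives codes approaching the Gilbert-Varshamov bound.
Again for typical residues, the codes achieve the uniform-input information rate of every memoryless channel that replaces each symbol by a word of bounded length, such as the deletion channel.
With a constant number of additional counting congruences, they achieve the capacity.
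The decoder runs in subexponential time.
\end{abstract}

\section{Introduction}
The Varshamov-Tenengolts (VT) code \cite{VT} fixes $\sum_i ix_i$ modulo $n+1$ and corrects one insertion or deletion \cite{Lev}.
Its most direct extension fixes the power sums $\sum_i i^kx_i$, $k=1,\dots,t$, modulo a prime $p>n$.
Such codes go back to Varshamov \cite{Var}, who used them against $t$ asymmetric errors.
Their redundancy is a constant fraction of the length when $t$ has order $n/\ln n$.
Hence, the designed distance says nothing about a constant fraction of errors, and it gives no guarantee against multiple deletions.

Codes defined by congruences are usually analyzed by character sums \cite{BM,Noz20}.
Nozaki \cite{Noz21} proposed to study their maximum likelihood (ML) decoding error probability through distance enumerators.
He gave a character sum identity valid for any distance, evaluated it for the VT codes under the Hamming distance, and left other codes and distances open.
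For the Varshamov codes, the identity has $p^{2t}$ terms.
Weil's bound, the standard tool for counting words with given power sums (e.g., \cite{LW}), is trivial for $t\ge\sqrt p+1$.
For edit distances, even the individual terms have no known formula.

This paper shows that, at every rate, the Varshamov codes perform like random codes in three senses.
We assume a fixed alphabet and $n<p\le2n$.
\begin{enumerate}
\item For every residue and all four distances considered in \cite{Noz21}, the distance enumerator on $[0,1]$ is at most that of a random code, up to a factor $e^{o(n)}$ (Theorem \ref{thm:enum}).
\item For typical residues, almost all codewords are at nearly the Gilbert-Varshamov (GV) distance from all the others (Theorem \ref{thm:gv}).
\item For typical residues, the ML error probability vanishes below the uniform-input information rate of any memoryless channel with substitutions, deletions, and bounded insertions.
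Constant-composition subcodes, with composition counted over short segments, achieve the capacity (Theorem \ref{thm:cap}).
\end{enumerate}

Capacity-achieving codes for the deletion channel are known, with faster decoders than ours.
They use polarization with guard bands \cite{TPFV} or concatenation \cite{PLW}.
Among classical algebraic codes, randomly scrambled Reed-Muller codes have been analyzed on finite-state channels \cite{PKCR}.
Our point is that the classical power sums already suffice, with no synchronization markers and no random coefficients.

All the results follow from one bound on the number of codewords in a product of sets of short blocks (Theorem \ref{thm:box}).
Its proof uses interpolation with multiplicities \cite{GS,KV} and two further known ideas.
The first is interpolation in the unknown derivatives of a codeword.
Brakensiek, Chen, Putterman, Zhang, and Zheng \cite{BCPZZ} developed it to list decode Reed-Solomon codes at a constant gap to capacity; see also \cite{Jer,HKS}.
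The second is interpolation in shifts of a codeword, as for the folded codes of Guruswami and Rudra \cite{GR}.

Two things are needed beyond these works.
First, the Reed-Solomon code behind a Varshamov code has relative redundancy only $O(1/\ln n)$, so each congruence must contribute its full $\ln p$ nats.
We achieve this with derivatives of order close to $p$.
Second, combining derivatives with shifts gives a non-linear differential-difference equation.
We count its solutions by a two-dimensional version of Kopparty's power series method \cite{Kop}.
Finally, we pass from lists to unique decoding.
This step is analogous to \cite{PSW}, but it uses the restricted alphabet in place of a sharp threshold theorem.

Section \ref{sec:def} fixes the definitions.
Section \ref{sec:box} proves the counting bound from two lemmas, whose proofs are in the Appendix.
Sections \ref{sec:enum} and \ref{sec:cap} apply it to the distance enumerators and to the decoding error probability.
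Section \ref{sec:conc} lists open problems.

\section{Definitions and Notations \label{sec:def}}

\subsection{Notations}
We write $\intg{a,b}:=\{a,a+1,\dots,b\}$ and $\intg r:=\intg{0,r-1}$.
Rates and entropies are in nats.
Throughout, $p$ is a prime and $1\le t\le n<p$.
In all asymptotic statements, $r\ge2$ is fixed, $n$ is sufficiently large, and
\begin{equation}
 n<p\le 2n,\qquad p^t\le r^n. \label{eq:stand}
\end{equation}
We regard $\intg r$ as a proper subset of $\F_p$.
We write $A\lesssim B$ if
\[
 A\le \exp\bigl(O(n\ln\ln n/\ln n)\bigr)B,
\]
where the implied constant depends only on $r$.

\subsection{Number-Theoretic Codes}
\begin{definition}
The syndrome of $\vx\in\F_p^n$ is
\[
 \textstyle S(\vx):=\bigl(\sum_{i=1}^n i^kx_i\bigr)_{k\in\intg{1,t}}\in\F_p^t .
\]
For a residue $\va\in\F_p^t$, put $C_{\va}:=S^{-1}(\va)$.
The $r$-ary Varshamov code is $V_{\va}:=C_{\va}\cap\intg r^n$.
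\end{definition}

This is a simultaneous congruence (SC) code in the sense of \cite{Noz20,Noz21}.
For $r=2$, $t=1$, and $p=n+1$, it is a VT code.

A \emph{typical residue} is the syndrome of a uniformly random word of $\intg r^n$.
Since there are $p^t$ residues, a typical residue satisfies
\begin{equation}
 \Pr\{|V_{\va}|<K\}\le Kp^tr^{-n}\qquad(K>0). \label{eq:size}
\end{equation}

\subsection{Distance and Distance Enumerator}
The symbol $\dist$ denotes any of the following four distances:
\begin{enumerate}
\item the Hamming distance $\dH$;
\item the Lee distance $\sum_i\min\{|x_i-y_i|,r-|x_i-y_i|\}$;
\item the insdel distance $\dI$, which counts insertions and deletions;
\item the Levenshtein distance, which also allows substitutions.
\end{enumerate}
On $\intg r^n$, each is integer-valued and at most $r\dH$.
We set the first two to $\infty$ for words of different lengths.
Then, for any factorization $\vx=\vx^1\cdots\vx^m$,
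\begin{equation}
 \dist(\vx,\vy)=\min_{\vy=\vy^1\cdots\vy^m}\sum_{j=1}^m\dist(\vx^j,\vy^j), \label{eq:split}
\end{equation}
where factors may be empty.
Indeed, alignments of the factors can be concatenated, and an optimal alignment can be cut.

Let $B(\vy,\rho):=\{\vx\in\intg r^n\mid \dist(\vx,\vy)\le\rho\}$, and write $B_{\mathrm H}$ for the Hamming ball.
The distance enumerator of $T\subseteq\intg r^n$ is
\[
 \mathcal D(T;z):=\sum_{\vx,\vy\in T}z^{\dist(\vx,\vy)}.
\]

\subsection{Channels}
A \emph{bounded synchronization channel} $W$ has a finite output alphabet and a length bound $\ell$.
It replaces each input symbol $x$, independently, by a word of length at most $\ell$ drawn from a distribution $W(\cdot|x)$.
The receiver sees only the concatenation of these words.
Every discrete memoryless channel and the deletion channel have this form.

Let $Y(U)$ be the output for a random input $U\in\intg r^b$, and let $U_b$ be uniform on $\intg r^b$.
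Define
\begin{align*}
 I_{\mathrm u}(W)&:=\lim_{b\to\infty}\tfrac1b I(U_b;Y(U_b)),\\
 \mathrm{Cap}(W)&:=\lim_{b\to\infty}\tfrac1b\max_U I(U;Y(U)).
\end{align*}
Both limits exist by subadditivity.
The second is the capacity \cite{Dob}; by Fano's inequality, no larger rate is achievable.

\section{Counting Codewords in Boxes \label{sec:box}}

\subsection{Main Result and Corollary}
\begin{definition}
Cut $\intg{1,n}$ into $m=\lceil n/L\rceil$ consecutive \emph{blocks} $I_1,\dots,I_m$, all of length $L$ except possibly the last.
An \emph{$L$-box} is a set $A=A_1\times\dots\times A_m$ with $A_j\subseteq\F_p^{I_j}$.
\end{definition}

On average over $\va$, a box contains $|A|p^{-t}$ words of $C_{\va}$.
The following theorem bounds this number for every $\va$.

\begin{theorem}\label{thm:box}
Let $p$ be a prime and $1\le t\le n<p$.
For a positive integer $L$ and a real $\lambda\ge1$, put $E:=\sqrt{pL\lambda}\,(\ln p)^{3/2}$.
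Then every $L$-box $A$ and every $\va\in\F_p^t$ satisfy
\[
 |C_{\va}\cap A|\le e^{351E}\bigl(1+3|A|\lambda^{-t}\bigr).
\]
If $|A|\le\lambda^t$, then $C_{\va}\cap A$ can be listed from $A_1,\dots,A_m$ in time $e^{O(E)}$.
\end{theorem}

\begin{corollary}\label{cor:box}
Assume \eqref{eq:stand}, and let $A$ be an $L$-box.
\begin{enumerate}
\item[(a)] If $L=\lceil\ln n\rceil$, then $|C_{\va}\cap A|\lesssim1+|A|p^{-t}$.
\item[(b)] Fix $\varepsilon\in(0,1/2)$ and put $\eta:=\varepsilon/(4\ln r)$.
If $L=O(n^{2\eta})$ and $|A|\le p^te^{-\varepsilon n}$, then the size of $C_{\va}\cap A$ and the time to list it are at most $\exp(O(n^{1-\eta}\ln^2n))$.
\end{enumerate}
\end{corollary}

\begin{remark}
The order of the positions is essential.
Let $n=p-1$ and reorder the positions as $1,-1,2,-2,\dots$.
All odd power sums vanish on the box $A=\{00,11\}^{n/2}$, so some class contains at least $|A|p^{-t/2}$ of its words.
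Thus, Theorem \ref{thm:box} fails for Reed-Solomon codes with arbitrarily ordered evaluation points.
\end{remark}

\subsection{Proofs}
For $\vw=(w_\alpha)_{\alpha\in\F_p}$ with entries in $\F_p$, define
\[
 f_j(X):=\sum_{\alpha\in\F_p}\frac{w_\alpha}{(X-\alpha)^j}\qquad(j\ge1).
\]
Up to sign, these are the Hasse derivatives of $f_1$.
Let $s,d$ be positive integers with $sd<p$.
Let $\mathcal R$ be the polynomial ring over $\F_p$ in $X$ and $Y_{k,j}$, where $k\in\intg s$ and $j\in\intg{1,d}$.
For $G\in\mathcal R$, let $G[\vw]\in\F_p(X)$ be the result of substituting $Y_{k,j}=f_j(X+k)$.

\begin{lemma}\label{lem:int}
For $\alpha\in\F_p$, let $\Omega_\alpha\subseteq\F_p^s$ be non-empty sets with $\prod_\alpha|\Omega_\alpha|\le d^{st}$.
There is a non-zero $G\in\mathcal R$ of total degree at most $p^{12}$ such that $G[\vw]=0$ whenever
\begin{align}
 &\textstyle\sum_\alpha w_\alpha\alpha^k=0 &&\text{for all }k\in\intg t, \label{eq:mom}\\
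 &(w_\alpha,\dots,w_{\alpha+s-1})\in\Omega_\alpha &&\text{for all }\alpha\in\F_p. \label{eq:win}
\end{align}
Here $0^0=1$.
Such a $G$ can be found in time $p^{O(sd)}$.
\end{lemma}

\begin{lemma}\label{lem:root}
Let $G\in\mathcal R$ be non-zero of total degree at most $p^{12}$.
Then $G[\vw]=0$ has at most $p^{124\sqrt{psd}}$ solutions $\vw$, and they can be listed in time $p^{O(\sqrt{psd})}$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:box}}
First suppose $1\le|A|\le\lambda^t$.
Put $s:=L\lceil\ln p\rceil$ and $d:=\lceil e\lambda\rceil$.
Since $s\le2L\ln p$ and $d\le4\lambda$, we have $p^{124\sqrt{psd}}\le e^{351E}$.
If $sd\ge p$, this exceeds $p^n$ and exhaustive search suffices.
So assume $sd<p$.

The map $S$ is a Vandermonde map of rank $t$, so we can find some $\vx^*\in C_{\va}$.
Map $\vx$ injectively to $\vw$ by setting $w_i:=i(x_i-x_i^*)$ for $i\in\intg{1,n}$ and $w_\alpha:=0$ otherwise.
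If $\vx\in C_{\va}$, then \eqref{eq:mom} holds.

Let $\Omega_\alpha$ be the set of windows $(w_\alpha,\dots,w_{\alpha+s-1})$ arising from $\vx\in A$.
Its size is at most the product of $|A_j|$ over the blocks that meet the window.
Each block meets fewer than $s+L$ windows.
Also, $\lambda<p$ gives $\lambda^{L/s}\le e$.
Hence,
\[
 \textstyle\prod_\alpha|\Omega_\alpha|\le|A|^{s+L}\le(\lambda^{1+L/s})^{st}\le d^{st}.
\]
Lemmas \ref{lem:int} and \ref{lem:root} now give $|C_{\va}\cap A|\le e^{351E}$ and the listing algorithm.

If $|A|>\lambda^t$, split a factor $A_j$ with $|A_j|\ge2$ into two parts, each of size at least $|A_j|/3$.
Repeat this on every resulting box of size greater than $\lambda^t$.
The final boxes have sizes in $(\lambda^t/3,\lambda^t]$, so there are at most $3|A|\lambda^{-t}$ of them.
Apply the first case to each.

\subsubsection{Proof of Corollary \ref{cor:box}}
For (a), take $\lambda=p/(\ln p)^6$.
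Then $E=O(n/\ln n)$.
Since $t=O(n/\ln n)$, we have $\lambda^{-t}=p^{-t}(\ln p)^{6t}\lesssim p^{-t}$.

For (b), take $\lambda=p^{1-4\eta}$.
Then $\lambda^t\ge p^tr^{-4\eta n}=p^te^{-\varepsilon n}$ and $E=O(n^{1-\eta}\ln^2n)$.

\section{Distance Enumerators for Varshamov Codes \label{sec:enum}}

\subsection{Results and Example}
Define
\[
 \mathcal M(z):=r^np^{-t}+p^{-2t}\mathcal D(\intg r^n;z).
\]
Within a factor of two, this is the expected enumerator of a code that contains each word independently with probability $p^{-t}$.
Its second term is the contribution of the trivial characters to the identity in \cite[Theorem 1]{Noz21}.

\begin{theorem}\label{thm:enum}
Assume \eqref{eq:stand}.
For each of the four distances, every $\va$, every ball, and every $z\in[0,1]$,
\begin{align}
 |V_{\va}|&\lesssim r^np^{-t}, \label{eq:card}\\
 |V_{\va}\cap B(\vy,\rho)|&\lesssim1+p^{-t}|B(\vy,\rho)|, \label{eq:ball}\\
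 \mathcal D(V_{\va};z)&\lesssim\mathcal M(z). \label{eq:enum}
\end{align}
For the Hamming and Lee distances, every code $T\subseteq\intg r^n$ with $|T|\ge r^np^{-t}$ satisfies $\mathcal D(T;z)\ge\mathcal M(z)/2$ on $[0,1]$.
\end{theorem}

The last statement applies to the largest $V_{\va}$.
So for these two distances, its enumerator has the smallest growth rate possible for a code of its size.

The factor hidden in \eqref{eq:enum} still allows each codeword to have close neighbors.
The next theorem excludes this for almost all words.
Call $\vx$ \emph{$\rho$-isolated} if no other word of $B(\vx,\rho)$ has the same syndrome.

\begin{theorem}\label{thm:gv}
Assume \eqref{eq:stand}, and fix $\varepsilon>0$ and one of the four distances.
There is $c=c(r,\varepsilon)>0$ such that, for every $\rho\ge0$, at most $r^ne^{-cn/\ln n}$ words $\vx\in\intg r^n$ satisfy
\begin{equation}
 |B(\vx,\rho+\varepsilon n)|\le p^te^{-\varepsilon n} \label{eq:gv}
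\end{equation}
but are not $\rho$-isolated.

Suppose moreover that a fraction $1-o(1)$ of all words satisfy \eqref{eq:gv}.
Then, with probability $1-o(1)$ over a typical residue, $|V_{\va}|\ge r^np^{-t}/n$, and removing a fraction $o(1)$ of $V_{\va}$ leaves minimum distance greater than $\rho$.
\end{theorem}

Apart from the slack $\varepsilon$, \eqref{eq:gv} is the GV condition: the redundancy exceeds the logarithm of the ball size.

\begin{example}
Let $r=2$, $0<R<\ln2$, and $t=\lfloor n(\ln2-R)/\ln p\rfloor$.
For the Hamming distance, $\mathcal D(\intg2^n;z)=2^n(1+z)^n$.
Hence, for $z\in[0,1]$, the largest class satisfies
\[
 \lim_{n\to\infty}\frac1n\ln\mathcal D(V_{\va};z)=\max\Bigl\{R,\ 2R+\ln\frac{1+z}2\Bigr\}.
\]
Theorem \ref{thm:gv} applies with $\rho=\delta n$ whenever $\delta<1/2$ and $R<\ln2-h_2(\delta)$, where $h_2$ is the binary entropy function.
\end{example}

\subsection{Proofs}
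\begin{lemma}\label{lem:cover}
For every $L$, each ball is a union of at most $\binom{rn+m}{m}^2$ $L$-boxes, where $m=\lceil n/L\rceil$.
\end{lemma}
\begin{IEEEproof}
We may assume $\rho\le rn$.
Choose a factorization $\vy=\vy^1\cdots\vy^m$ and integers $\rho_j\ge0$ with $\sum_j\rho_j\le\rho$.
Each choice can be made in at most $\binom{rn+m}m$ ways.
By \eqref{eq:split}, $B(\vy,\rho)$ is the union of the resulting boxes $\prod_j\{u\in\intg r^{I_j}\mid\dist(u,\vy^j)\le\rho_j\}$.
\end{IEEEproof}

\begin{lemma}\label{lem:surv}
Let $\vX\in\intg r^n$ consist of independent segments of length at most $b$.
Suppose each segment equals each word of its length with probability at least $\mu$.
Then every non-zero $\vect\zeta\in C_{\vect0}$ satisfies
\[
 \Pr\{\vX+\vect\zeta\in\intg r^n\}\le e^{-\mu t/b},
\]
where the addition is in $\F_p^n$.
\end{lemma}
\begin{IEEEproof}
Any $t$ columns of $S$ are linearly independent.
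So $\vect\zeta$ is non-zero on more than $t/b$ segments.
A proper non-empty subset of $\F_p$ is not invariant under a non-zero translation.
Hence, each of these segments has a value that $\vect\zeta$ moves out of the alphabet.
By independence, the probability of avoiding all these values is at most $(1-\mu)^{t/b}$.
\end{IEEEproof}

\subsubsection{Proof of Theorem \ref{thm:enum}}
Take $L=\lceil\ln n\rceil$, so that $\binom{rn+m}m\lesssim1$ and $2^m\lesssim1$.
Corollary \ref{cor:box}(a) for the box $\intg r^n$ gives \eqref{eq:card}.
Together with Lemma \ref{lem:cover}, it gives \eqref{eq:ball}.

Let $N_\rho(T)$ be the number of ordered pairs in $T$ at distance at most $\rho$.
We claim that
\begin{equation}
 \sum_{\vy\in V_{\va}}|B(\vy,\rho)|\lesssim r^n+p^{-t}N_\rho(\intg r^n). \label{eq:sumball}
\end{equation}
We may assume $\rho\le rn$.
Now cut the center $\vy$ into its blocks $\vy^j$.
A \emph{profile} $\omega$ is a list of non-negative integers $(n_j,\rho_j)_{j\le m}$ with $\sum_jn_j=n$ and $\sum_j\rho_j\le\rho$.
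Define
\begin{align*}
 g_j(v)&:=|\{u\in\intg r^{n_j}\mid\dist(u,v)\le\rho_j\}|,\\
 g_\omega(\vy)&:=\textstyle\prod_jg_j(\vy^j).
\end{align*}
The number of profiles is $\lesssim1$, and \eqref{eq:split} gives
\begin{equation}
 \max_\omega g_\omega(\vy)\le|B(\vy,\rho)|\le\sum_\omega g_\omega(\vy). \label{eq:prof}
\end{equation}

Fix $\omega$.
Partition the support of $g_\omega$ into boxes according to the integers $\lfloor\log_2g_j(\vy^j)\rfloor$.
These are non-negative and sum to at most $rn$, so the number of boxes is $\lesssim1$.
On each box $A$, the function $g_\omega$ is at most $r^n$ and varies by a factor of at most $2^m$.
By Corollary \ref{cor:box}(a),
\begin{align*}
 \sum_{\vy\in V_{\va}\cap A}g_\omega(\vy)&\lesssim(1+p^{-t}|A|)\max_Ag_\omega\\
 &\lesssim r^n+p^{-t}\sum_{\vy\in A}g_\omega(\vy).
\end{align*}
Summing over $A$ and $\omega$ and using both sides of \eqref{eq:prof} proves \eqref{eq:sumball}.

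Combining \eqref{eq:card}, \eqref{eq:ball}, and \eqref{eq:sumball}, we obtain
\[
 N_\rho(V_{\va})\lesssim r^np^{-t}+p^{-2t}N_\rho(\intg r^n).
\]
For $z\in[0,1)$, we have $\mathcal D(T;z)=(1-z)\sum_{\rho=0}^\infty N_\rho(T)z^\rho$.
This proves \eqref{eq:enum}, with $z=1$ following by continuity.

The lower bound is a standard positivity argument (cf.\ \cite{Del}).
Represent a symbol $x$ by the $x$th unit vector in the Hamming case.
In the Lee case, represent it by the indicator of the arc $[x,x+r/2)$ in $L^2(\mathbb R/r\mathbb Z)$.
In both cases, the distance is half a squared Euclidean distance.
Since Gaussian kernels are positive semidefinite, so is the matrix $(z^{\dist(\vx,\vy)})$ for $z\in[0,1]$.
The all-one vector is an eigenvector, by translation invariance.
Projecting the indicator of $T$ onto it gives
\[
 \mathcal D(T;z)\ge|T|^2r^{-2n}\mathcal D(\intg r^n;z).
\]
Averaging this with $\mathcal D(T;z)\ge|T|$ completes the proof.

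\subsubsection{Proof of Theorem \ref{thm:gv}}
We may assume that $\varepsilon<1$ and that some word satisfies \eqref{eq:gv}.
Then $t\ge\varepsilon n/\ln p$.
Fix $\gamma>0$ so small that $2\gamma r\le\varepsilon/2$ and Hamming balls of radius $2\gamma n$ have at most $e^{\varepsilon n/2}$ words.

Draw $\tilde\vX$ uniformly.
Obtain $\vX$ by redrawing each symbol uniformly, independently with probability $\gamma$.
Then $\vX$ is uniform, and $\dH(\vX,\tilde\vX)\le2\gamma n$ except with probability $e^{-\Omega(n)}$.

Suppose that this inequality holds, that $\vX$ satisfies \eqref{eq:gv}, and that another word $\vx'\in B(\vX,\rho)$ has the same syndrome.
Put $\tilde B:=B(\tilde\vX,\rho+\varepsilon n/2)$.
The triangle inequality gives $\vx'\in\tilde B\subseteq B(\vX,\rho+\varepsilon n)$.
Thus, $|\tilde B|\le p^te^{-\varepsilon n}$, and $\vx'-\vX$ is a non-zero element of
\[
 Z:=C_{\vect0}\cap\bigl(\tilde B-B_{\mathrm H}(\tilde\vX,2\gamma n)\bigr).
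\]
The set $Z$ depends only on $\tilde\vX$.

Fix any $\tilde\vX$ with $|\tilde B|\le p^te^{-\varepsilon n}$.
Take $\eta$ from Corollary \ref{cor:box}(b) for $\varepsilon/2$, and let $L=\lceil n^{2\eta}\rceil$.
A difference of two $L$-boxes is an $L$-box.
By Lemma \ref{lem:cover}, $Z$ is covered by $\exp(O(n^{1-2\eta}\ln n))$ boxes of size at most $p^te^{-\varepsilon n/2}$.
Hence, $|Z|\le\exp(O(n^{1-\eta}\ln^2n))=e^{o(t)}$.

Given $\tilde\vX$, Lemma \ref{lem:surv} applies to $\vX$ with $b=1$ and $\mu=\gamma/r$.
So the probability that $\vX+\vect\zeta\in\intg r^n$ for some non-zero $\vect\zeta\in Z$ is at most $|Z|e^{-\gamma t/r}=e^{-\Omega(n/\ln n)}$.
This proves the first statement.

For a typical residue, the expected fraction of non-isolated words in $V_{\va}$ equals their fraction in $\intg r^n$.
Markov's inequality and \eqref{eq:size} give the second statement.

\section{Decoding Error Probability \label{sec:cap}}

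\subsection{Result}
Cut $\vx$ into consecutive \emph{segments} of length $b$, with a shorter last segment if $b\nmid n$.
The \emph{$b$-composition} of $\vx$ records how many segments equal each word of $\intg r^b$.
Fixing it amounts to $r^b$ counting congruences modulo $n+1$.
So the words of $V_{\va}$ with a given $b$-composition again form an SC code.
Error probabilities below are block error probabilities for a uniformly chosen codeword.

\begin{theorem}\label{thm:cap}
Fix a bounded synchronization channel $W$ with input alphabet $\intg r$ and a rate $R>0$.
There is $c>0$ such that the following hold for all large $n$ and all primes $p\in(n,2n]$.
\begin{enumerate}
\item[(a)] Suppose $R<I_{\mathrm u}(W)$, and let $t=\lfloor n(\ln r-R)/\ln p\rfloor-1$.
With probability $1-O(1/n)$ over a typical residue, $V_{\va}$ has at least $e^{nR}$ codewords and ML error probability at most $e^{-cn/\ln n}$.
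\item[(b)] Suppose $R<\mathrm{Cap}(W)$.
There are $b=b(W,R)$, $t=\Theta(n/\ln n)$, a residue $\va$, and a $b$-composition such that the corresponding subcode of $V_{\va}$ has at least $e^{nR}$ codewords and ML error probability at most $e^{-cn/\ln n}$.
\end{enumerate}
In both cases, a decoder running in time $\exp(n^{1-c})$ meets the same error bound.
\end{theorem}

The construction in (a) does not depend on the channel.
In (b), the residue and composition of a random word with suitable independent segments work with probability $1-o(1)$.

\subsection{Proofs}
Fix $b$ and a distribution $P$ on $\intg r^b$ whose smallest probability $\mu$ is positive.
For $U\sim P$, put
\[
 h:=H(U\mid Y(U)),\qquad \sigma:=\frac{h+\ln(\ell b+1)}b .
\]
Let $\vX$ have independent segments with law $P$, the short segment being uniform.
Let $\vY$ be the channel output.

\begin{lemma}\label{lem:dec}
Assume \eqref{eq:stand} and $t\ln p\ge(\sigma+\varepsilon)n$ for a fixed $\varepsilon\in(0,1)$.
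For some constant $c>0$, the word $\vX$ can be recovered from $\vY$ and $S(\vX)$ in time $\exp(n^{1-c})$, with failure probability at most $e^{-cn/\ln n}$.
\end{lemma}

\begin{IEEEproof}
We write the proof for $b\mid n$.
A short last segment is treated in the same way with its own law, and changes each exponent by $O(1)$.

\emph{Decoder.}
For a segment $u$ and an output word $v$, put
\[
 \varphi(u,v):=-\ln\Pr\{U=u\mid Y(U)=v\},
\]
with $\varphi=\infty$ for pairs of probability zero.
For a word $\vx=u_1\cdots u_q$ of $q$ segments, let $\Phi(\vx,\vy)$ be the minimum of $\sum_i\varphi(u_i,v_i)$ over factorizations $\vy=v_1\cdots v_q$ into words of length at most $\ell b$.
There are at most $(\ell b+1)^q$ such factorizations, and $\sum_ue^{-\varphi(u,v)}\le1$.
Therefore, for every $\tau'$,
\begin{equation}
 |\{\vx\in\intg r^{qb}\mid\Phi(\vx,\vy)\le\tau'\}|\le(\ell b+1)^qe^{\tau'}. \label{eq:kraft}
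\end{equation}
Put $\tau:=n(h/b+\varepsilon/4)$.
The decoder outputs the word $\vx$ with the given syndrome and $\Phi(\vx,\vY)\le\tau$, if it is unique.
Hoeffding's inequality, applied to the true factorization, gives $\Pr\{\Phi(\vX,\vY)>\tau\}\le e^{-\Omega(n)}$.

\emph{A cover by boxes.}
Let $\gamma>0$ be a small constant.
Take $\tilde\vx\in\intg r^n$ and an output word $\tilde\vy$ of length at most $\ell n$.
Let $Z(\tilde\vx,\tilde\vy)\subseteq\F_p^n$ consist of the differences $\vx'-\vx$ of words in $\intg r^n$ such that, for some $\vy$,
\[
 \dH(\vx,\tilde\vx)\le2\gamma n,\quad \dI(\vy,\tilde\vy)\le4\ell\gamma n,\quad \Phi(\vx',\vy)\le\tau.
\]
Take $\eta$ from Corollary \ref{cor:box}(b) for $\varepsilon/2$, and put $L:=b\lceil n^{2\eta}\rceil$.

Given such $\vx,\vx',\vy$, cut $\vx,\vx',\tilde\vx$ into their $m$ blocks.
There is a factorization $\vy=\vy^1\cdots\vy^m$ with $\sum_j\Phi(\vx'^j,\vy^j)\le\tau$.
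By \eqref{eq:split}, there is a factorization of $\tilde\vy$ with $\sum_j\dI(\vy^j,\tilde\vy^j)\le4\ell\gamma n$.
Record this factorization of $\tilde\vy$ and the integers
\[
 \dH(\vx^j,\tilde\vx^j),\quad\dI(\vy^j,\tilde\vy^j),\quad\lceil\Phi(\vx'^j,\vy^j)\rceil .
\]
There are $e^{O(m\ln n)}$ possible records.
Each defines a box, whose $j$th factor consists of all $\vx'^j-\vx^j$ compatible with the record.

To bound this factor, choose $\vx^j$, then $\vy^j$, and then $\vx'^j$.
Over an alphabet of size $K$, at most
\[
 \gamma^{-f}\bigl(1+(K+1)\gamma\bigr)^{N+f}
\]
words lie within insdel distance $f$ of a word of length $N$.
Indeed, each is produced by a string of $N+f$ instructions (copy, delete, or insert a symbol), with at most $f$ non-copies and with surplus copies ignored.
Use this bound for $\vy^j$ and, through $\dI\le2\dH$, for $\vx^j$.
Use \eqref{eq:kraft} for $\vx'^j$.
Multiplying over $j$, the box has size at most
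\[
 \exp\bigl((\sigma+\varepsilon/4+O(\gamma\ln(1/\gamma)))n+m\bigr).
\]
For small $\gamma$ and large $n$, this is at most $p^te^{-\varepsilon n/2}$.
Corollary \ref{cor:box}(b) then gives, for every $\va$,
\begin{equation}
 |C_{\va}\cap Z(\tilde\vx,\tilde\vy)|\le\exp(O(n^{1-\eta}\ln^2n)). \label{eq:few}
\end{equation}

\emph{Running time.}
All words with $\Phi(\vx,\vY)\le\tau$ lie in $Z(\vect0,\vY)$.
Only words $\vy^j$ of length at most $\ell L$ can occur, so the factors of each box are computable in time $e^{O(L)}$.
The decoder lists the words with the given syndrome in each box, and evaluates $\Phi$ by dynamic programming.
The total time has the form of the right side of \eqref{eq:few}.

\emph{Uniqueness.}
Draw an input and its output $(\tilde\vX,\tilde\vY)$.
Independently with probability $\gamma$, replace each segment and its part of the output by a fresh such pair.
The result has the law of $(\vX,\vY)$, and we use it as $(\vX,\vY)$.
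Except with probability $e^{-\Omega(n)}$, at most $2\gamma n/b$ segments are replaced.
In that case, $\dH(\vX,\tilde\vX)\le2\gamma n$ and $\dI(\vY,\tilde\vY)\le4\ell\gamma n$.
Any wrong candidate $\vx'$ then gives a non-zero vector
\[
 \vect\zeta=\vx'-\vX\in C_{\vect0}\cap Z(\tilde\vX,\tilde\vY)
\]
with $\vX+\vect\zeta\in\intg r^n$.

Condition on $(\tilde\vX,\tilde\vY)$.
The set of possible $\vect\zeta$ is now fixed, and has size $e^{o(t)}$ by \eqref{eq:few}.
The segments of $\vX$ are independent, and each takes every value with probability at least $\gamma\mu$.
By Lemma \ref{lem:surv} and the union bound, such a $\vect\zeta$ exists with probability at most $e^{o(t)-\gamma\mu t/b}=e^{-\Omega(n/\ln n)}$.
\end{IEEEproof}

\subsubsection{Proof of Theorem \ref{thm:cap}(a)}
Note that
\begin{equation}
 \frac{H(U)}b-\sigma=\frac{I(U;Y(U))-\ln(\ell b+1)}b. \label{eq:rate}
\end{equation}
Take $P$ uniform and $b$ so large that \eqref{eq:rate} exceeds $R$.
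Then $\sigma<\ln r-R$, so Lemma \ref{lem:dec} applies to the stated $t$.
Given $S(\vX)=\va$, the word $\vX$ is uniform on $V_{\va}$.
Thus, the failure probability in the lemma is the decoder's error probability on $V_{\va}$, averaged over a typical residue.
Markov's inequality gives the error bound with a smaller $c$, and ML decoding does at least as well.
By \eqref{eq:size}, $\Pr\{|V_{\va}|<e^{nR}\}\le1/p$.

\subsubsection{Proof of Theorem \ref{thm:cap}(b)}
Choose $b$ and $P$ such that \eqref{eq:rate} equals $R+3\delta$ with $\delta>0$.
By continuity, $P$ may be taken to have full support.
Put $t:=\lceil n(\sigma+\delta)/\ln p\rceil$.
Since $\sigma+\delta<\ln r$, condition \eqref{eq:stand} holds and Lemma \ref{lem:dec} applies.

Partition $\intg r^n$ by syndrome and $b$-composition.
There are at most $p^t(n+1)^{r^b}$ classes, and $\vX$ is conditionally uniform on each.
As in (a), the class of $\vX$ meets the error bound with probability $1-o(1)$.

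By Hoeffding's inequality, $\vX$ is a word of probability at most $e^{-n(H(U)/b-\delta)}$, except with probability $e^{-\Omega(n)}$.
Such words in classes smaller than $e^{nR}$ have total probability at most
\[
 p^t(n+1)^{r^b}e^{nR}e^{-n(H(U)/b-\delta)}\le p(n+1)^{r^b}e^{-\delta n}.
\]
Hence, the class of $\vX$ has both properties with probability $1-o(1)$.

\section{Conclusion and Future Works \label{sec:conc}}
This paper has bounded the distance enumerators of the Varshamov codes by those of random codes, at all rates and for four distances.
It has also shown that suitable constant-composition subcodes achieve the capacity of every bounded synchronization channel.

Three problems remain.
We have no matching lower bound in Theorem \ref{thm:enum} for the two edit distances.
Theorems \ref{thm:gv} and \ref{thm:cap} do not identify a specific good residue.
Finally, we give no efficient encoder, and our decoder does not run in polynomial time.

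\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:int}]
Put $\Lambda(X):=X-X^p$, so that $\Lambda(X+k)=\Lambda(X)$ for $k\in\F_p$.
For $j\in\intg{1,d}$, define the polynomial
\[
 R_j(X):=\Lambda(X)^jf_j(X)=\sum_\alpha w_\alpha\bigl(1-(X-\alpha)^{p-1}\bigr)^j .
\]
Since $j\le p-1$, every $\alpha\in\F_p$ satisfies
\begin{equation}
 R_j(\alpha+T)\equiv w_\alpha\pmod{T^j}. \label{eq:local}
\end{equation}
At infinity,
\[
 f_j(X)=\sum_{k\ge0}\binom{j+k-1}kX^{-j-k}\sum_\alpha w_\alpha\alpha^k .
\]
Hence, \eqref{eq:mom} implies $\deg R_j\le jp-t$.

\emph{Parameters.}
Put
\begin{gather*}
 N:=sd+1,\quad \theta:=\frac{st}{pN},\quad \kappa:=1+\frac{sd(d+1)}2,\\
 M:=32p^4,\quad \Delta:=pMd^{-\theta}e^{-\theta/2},\\
 m_\alpha:=\lfloor M|\Omega_\alpha|^{-1/N}\rfloor-\kappa .
\end{gather*}
We use the usual comparison of lattice points with a simplex.
Suppose $N$ variables have positive weights with product $\Pi$ and sum $\Sigma$.
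Then the number of monomials of weighted degree less than $x>0$ lies between $x^N/(N!\,\Pi)$ and $(x+\Sigma)^N/(N!\,\Pi)$.

\emph{Interpolation.}
We seek a non-zero polynomial $Q(X,(Z_{k,j}))$ of weighted degree less than $\Delta$, where $X$ has weight $1$ and $Z_{k,j}$ has weight $jp-t$.
Since $\sum_{j\le d}1/j>\ln d+1/2$,
\[
 \prod_{j=1}^d(jp-t)=d!\,p^d\prod_{j=1}^d\Bigl(1-\frac t{jp}\Bigr)<d!\,p^d(d\sqrt e)^{-t/p}.
\]
So the number of available monomials is greater than
\begin{equation}
 \frac{\Delta^N(d\sqrt e)^{st/p}}{N!\,(d!)^sp^{N-1}}=\frac{pM^N}{N!\,(d!)^s}. \label{eq:dim}
\end{equation}

For each $\alpha$ and each $(v_0,\dots,v_{s-1})\in\Omega_\alpha$, expand $Q(\alpha+T,(v_k+U_{k,j}))$.
Give $T$ weight $1$ and $U_{k,j}$ weight $j$; these weights sum to $\kappa$.
We require all coefficients of weighted degree less than $m_\alpha$ to vanish.
This imposes nothing if $m_\alpha\le0$.
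Otherwise, it imposes at most
\[
 \frac{(m_\alpha+\kappa)^N}{N!\,(d!)^s}\le\frac{M^N}{|\Omega_\alpha|\,N!\,(d!)^s}
\]
homogeneous linear conditions.
The total number of conditions is at most \eqref{eq:dim}, so $Q$ exists.
The linear system has size $p^{O(sd)}$.

\emph{Vanishing.}
Let $\vw$ satisfy \eqref{eq:mom} and \eqref{eq:win}.
The polynomial $F(X):=Q(X,(R_j(X+k)))$ has degree less than $\Delta$.
By \eqref{eq:local}, it vanishes to order at least $m_\alpha$ at each $\alpha$.
The inequality of arithmetic and geometric means gives $\sum_\alpha|\Omega_\alpha|^{-1/N}\ge pd^{-\theta}$, and so
\[
 \textstyle\sum_\alpha m_\alpha\ge p(Md^{-\theta}-\kappa-1).
\]
We have $1/(2pd)\le\theta<1/d$.
Thus, $d^{-\theta}>1/2$ and $1-e^{-\theta/2}\ge\theta/4$, which give
\[
 Md^{-\theta}(1-e^{-\theta/2})\ge\frac M{16pd}\ge2p^2\ge\kappa+1 .
\]
Therefore, $\sum_\alpha m_\alpha\ge\Delta$, and $F=0$.

Finally, put $G:=Q(X,(\Lambda^jY_{k,j}))$.
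Then $G\ne0$ and $G[\vw]=F=0$.
Since $jp+1\le(p+1)(jp-t)$, its total degree is at most $(p+1)\Delta\le64p^6\le p^{12}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:root}]
\emph{Reduction to non-singular solutions.}
Call a variable $Y_{k,j}$ \emph{active} in a polynomial if the partial derivative with respect to it is non-zero.
An inactive variable occurs only through its $p$th power.
Starting from $G_0:=G$, we define non-zero polynomials $G_1,G_2,\dots$ until no $Y$-variable remains.
\begin{itemize}
\item If $G_q$ has an active variable, choose the active $Y_{k^*,j^*}$ with $j^*$ maximal and, subject to this, $k^*$ maximal.
Put $G_{q+1}:=\partial G_q/\partial Y_{k^*,j^*}$.
\item Otherwise, write $G_q=\sum_{i=0}^{p-1}X^iH_i^p$ with $H_i\in\mathcal R$, and let $G_{q+1}$ be a non-zero $H_i$.
\end{itemize}
In the second case, $G_q[\vw]=0$ implies $G_{q+1}[\vw]=0$, because $1,X,\dots,X^{p-1}$ are linearly independent over $\F_p(X^p)$.

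Each step lowers the degree in the $Y$-variables and does not raise the total degree.
So the sequence ends within $p^{12}$ steps at a non-zero polynomial in $X$.
Hence, for every solution $\vw$, there is a step $q$ of the first kind with
\[
 G_q[\vw]=0,\qquad \Psi:=G_{q+1}[\vw]\ne0 .
\]

Multiplying $\Psi$ by $\Lambda^{dp^{12}}$ gives a non-zero polynomial of degree at most $p^{14}$.
Since $p^{15}+p<p^{16}$, there is $\beta\in\F_{p^{16}}\setminus\F_p$ such that $\Psi(\beta+h)\ne0$ for all $h\in\F_p$.
There are at most $p^{28}$ pairs $(q,\beta)$.
We fix one and count the solutions for which it has these properties.

\emph{An array that determines $\vw$.}
Put $K:=\lceil\sqrt{ps/d}\,\rceil$ and $J:=\lceil\sqrt{pd/s}\,\rceil$.
From $sd<p$, we have $s<K\le p$, $d<J\le p$, and $KJ\ge p$.
Consider the array
\[
 u(i,l):=f_l(\beta+i),\qquad i\in\intg K,\ l\in\intg{1,J}.
\]
The binomial series gives
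\begin{equation}
 f_j(\beta+i+T)=\sum_{\nu\ge0}\binom{j+\nu-1}\nu f_{j+\nu}(\beta+i)(-T)^\nu. \label{eq:taylor}
\end{equation}
By the case $j=1$, the array determines $R_1=\Lambda f_1$ modulo $\prod_{i\in\intg K}(X-\beta-i)^J$.
Since $\deg R_1<p\le KJ$, it determines $R_1$, and hence $w_\alpha=R_1(\alpha)$.

\emph{The border determines the array.}
Call $(i,l)$ a \emph{border} position if $l\le d$, $i<s-1$, or $i>K-s$.
The number of border positions is at most
\[
 Kd+2sJ\le6\sqrt{psd}.
\]
We compute the other entries in increasing order of $l$ and, for equal $l$, of $i$.

Let $(i,l)$ be outside the border.
Put $h:=i-k^*$ and $\nu:=l-j^*$.
Then $1\le\nu<p$, and $h+k\in\intg K$ for all $k\in\intg s$.
Substitute $X=\beta+h+T$ in $G_q[\vw]=0$ and take the coefficient of $T^\nu$.

A $p$th power of a power series is constant modulo $T^p$.
So the inactive variables contribute only border entries.
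By \eqref{eq:taylor}, an active variable $Y_{k,j}$ contributes only entries $u(h+k,j+\nu')$ with $\nu'\le\nu$.
By the choice of $(k^*,j^*)$, each of these precedes $u(i,l)$, except when $(k,j,\nu')=(k^*,j^*,\nu)$.
That entry is $u(i,l)$ itself, and it occurs linearly with coefficient
\[
 (-1)^\nu\binom{l-1}\nu\Psi(\beta+h).
\]
This coefficient depends only on border entries.
It is non-zero by the choice of $\beta$ and because $\nu\le l-1<p$.
Thus, the equation determines $u(i,l)$.

Each border entry has at most $p^{16}$ values.
So the number of solutions is at most
\[
 p^{28}\cdot p^{96\sqrt{psd}}\le p^{124\sqrt{psd}}.
\]
To list them, try every $q$, $\beta$, and border, run the recursion, and test the result.
Each polynomial has $p^{O(sd)}$ terms and $sd\le\sqrt{psd}$, which gives the stated time.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{VT} R.~R. Varshamov and G.~M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Avtomatika i Telemekhanika}, vol.~26, no.~2, 1965.
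\bibitem{Lev} V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, no.~8, 1966.
\bibitem{Var} R.~R. Varshamov, ``A class of codes for asymmetric channels and a problem from the additive theory of numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~1, 1973.
\bibitem{BM} K.~Bibak and O.~Milenkovic, ``Explicit formulas for the weight enumerators of some classes of deletion correcting codes,'' arXiv:1812.09627, 2018.
\bibitem{Noz20} T.~Nozaki, ``Weight enumerators and cardinalities for number-theoretic codes,'' arXiv:2001.05787, 2020.
\bibitem{Noz21} T.~Nozaki, ``Distance enumerators for number-theoretic codes,'' arXiv:2102.00764, 2021.
\bibitem{LW} J.~Li and D.~Wan, ``Distance distribution in Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.
\bibitem{TPFV} I.~Tal, H.~D. Pfister, A.~Fazeli, and A.~Vardy, ``Polar codes for the deletion channel: Weak and strong polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.
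\bibitem{PLW} F.~Pernice, R.~Li, and M.~Wootters, ``Efficient capacity-achieving codes for general repeat channels,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{PKCR} H.~D. Pfister, N.~Kashyap, J.-F. Chamberland, and G.~Reeves, ``Reed-Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.
\bibitem{GS} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.
\bibitem{KV} R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, 2003.
\bibitem{BCPZZ} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed-Solomon codes up to capacity,'' arXiv:2609.08005, 2026.
\bibitem{Jer} F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes,'' arXiv:2609.05870, 2026.
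\bibitem{HKS} P.~Harsha, M.~Kumar, and R.~Saptharishi, ``Reed-Solomon codes at capacity: Algorithmic list-decoding and proximity gaps,'' arXiv:2610.08610, 2026.
\bibitem{GR} V.~Guruswami and A.~Rudra, ``Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.
\bibitem{Kop} S.~Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol.~11, 2015.
\bibitem{PSW} F.~Pernice, O.~Sprumont, and M.~Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' in \emph{Proc. ACM STOC}, 2025.
\bibitem{Dob} R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Problemy Peredachi Informatsii}, vol.~3, no.~4, 1967.
\bibitem{Del} P.~Delsarte, ``Bounds for unrestricted codes, by linear programming,'' \emph{Philips Research Reports}, vol.~27, 1972.
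\end{thebibliography}

\end{document}
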